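\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumA}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\bP}{\bar{\mathrm{P}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\g}[2]{\mathrm{g}_{#1:#2}}
\newcommand{\dc}{\mathbf{d}_{\mathrm{C}}}
\newcommand{\Si}{\boldsymbol{\Sigma}_{\infty}}
\newcommand{\Se}{\boldsymbol{\Sigma}_{\varepsilon}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\bv}[1]{\|#1\|_{\mathrm{BV}}}
\newcommand{\dist}{\operatorname{dist}}
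\newcommand{\Aref}[1]{\textbf{A\ref{#1}}}

\begin{document}
\title{On the optimal rate of Gaussian approximation for entropy-regularized Q-learning with function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that one run of entropy-regularized asynchronous Q-learning with linear function approximation, on $n$ Markovian samples, yields an estimator whose normalized error is within $O(n^{-1/2})$ of the Polyak--Ruppert Gaussian limit in convex distance. The bound has no logarithmic factor. The rate previously known for this model is $n^{-1/4}$ up to logarithms. The update rule and the Gaussian law are unchanged. We change the step sizes and the averaging weights, which are explicit and depend only on $n$; about $2\sqrt n$ of the weights are negative. Two lower bounds complete the result: no estimator has a better worst-case rate than $n^{-1/2}$, and no deterministic choice of step sizes and nonnegative weights has a better one than $n^{-1/3}$. The proof combines a third-order correction of the Poisson decomposition with a Berry--Esseen bound for martingales with random conditional covariances.
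\end{abstract}

\section{Introduction}
Q-learning \cite{watkins} estimates an optimal action-value function from observed transitions. Its entropy-regularized version \cite{haarnoja} replaces the maximum over actions by a smooth function. Confidence sets for either algorithm usually rest on the central limit theorem for the Polyak--Ruppert average $\bar\theta_n$ of the iterates \cite{ruppert,polyak},
\[
\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\cN(0,\Si),
\]
and their accuracy depends on the speed of this convergence.

For the entropy-regularized algorithm with linear features, Rubtsov, Singh, Moulines, Naumov and Samsonov \cite[Theorem~2]{source} measured this speed in the convex distance $\dc$. For step sizes decaying as $t^{-\omega}$, $\omega\in(1/2,1)$, they proved
\begin{equation}\label{eq:old}
\dc\big(\sqrt n(\bar\theta_n-\theta^\star),\cN(0,\Si)\big)=\tO\big(n^{-1/4}+n^{1/2-\omega}+n^{\omega-1}\big).
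\end{equation}
The second term is a bias, caused by the nonlinearity and by Markovian sampling. The third is the gap between the finite-sample covariance and $\Si$. Both are attained in closely related models \cite{zhangxie,liu,belomestny}, so that $n^{-1/4}$ is the best rate there for polynomial step sizes. One can move these terms into the approximating Gaussian law, but its mean then depends on the unknown model. This leads to the following question.
\begin{quote}\itshape
Can the iterates of a single run be combined, without knowledge of the model, so that the normalized error approaches $\cN(0,\Si)$ at the classical Berry--Esseen rate?
\end{quote}
\textbf{The main contribution} of this paper is to show that they can. Theorem~\ref{thm:main} gives explicit step sizes and a weighted average $\hat\theta_n$ of the iterates such that, in the model of \cite{source},
\[
\dc\big(\sqrt n(\hat\theta_n-\theta^\star),\cN(0,\Si)\big)\le C\,n^{-1/2}.
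\]
The constant is polynomial in the feature dimension and the other problem parameters. The estimator costs the same as $\bar\theta_n$. Theorem~\ref{thm:lower} shows that the rate is optimal among all estimators. It also shows that the departure from ordinary averaging is necessary: with nonnegative weights, the worst-case error is at least of order $n^{-1/3}$ for every deterministic step-size sequence in $[0,1]$.

\subsection{Related works}
Under Markovian sampling, the rate $\tO(n^{-1/4})$ in convex distance was obtained for temporal difference learning in \cite{wu}. For tabular asynchronous Q-learning, \cite{tabular} proves $\tO(n^{-1/6})$ over hyper-rectangles. Liu \cite{liu} proves the rate $n^{-1/4}$ in Wasserstein distance, with a matching lower bound for polynomial step sizes. Zhang and Xie \cite{zhangxie} obtain the rate $n^{-1/2}$ in Wasserstein-$p$ distance for deterministically weighted Markovian martingale sums. They deduce the sharp rate $n^{-1/4}$ for averaged nonlinear stochastic approximation (SA) with polynomial step sizes. A corresponding lower bound for stochastic gradient descent is in \cite{belomestny}.

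Faster rates are known when the bias is absent or is subtracted. Butyrin et al.\ \cite{butyrin} reach $n^{-1/2}$ in convex distance for linear SA with independent data, and \cite{liu} reaches $\tO(n^{-1/2})$ in Wasserstein distance for synchronous tabular Q-learning. For scalar linear SA with Markovian noise, \cite{cai} proves the rate $n^{-\omega/2}$ after a deterministic bias correction.

We use several existing ideas. Cancelling a bias proportional to the step size is Richardson--Romberg extrapolation, usually applied to several constant-step runs \cite{dieuleveut,huo,sheshukova}. Here it is applied to two stretches of one run. A second-order expansion of the constant-step bias under Markovian noise is in \cite{allmeier}, and general weighted averages are studied in \cite{wei}. Our correctors are an instance of the perturbed test function method \cite{kushner}. The martingale bound follows the recursive Lindeberg argument of Bolthausen \cite{bolthausen}; see \cite{wasserstein} for a Lindeberg argument with random covariances in Wasserstein distance.

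\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the spectral norm of matrices. The convex distance is $\dc(X,Y)=\sup_{\mathsf C}|\Pb(X\in\mathsf C)-\Pb(Y\in\mathsf C)|$, where $\mathsf C$ ranges over convex Borel subsets of $\rset^d$. We also apply it to laws. For a finite sequence, $\bv{c}=\max_t\|c_t\|+\sum_t\|c_t-c_{t-1}\|$. We put $\ell=\log n$.

A \emph{problem constant} is a number bounded by a fixed polynomial in
\begin{equation}\label{eq:parameters}
d,\quad \kappa^{-1},\quad \lambda^{-1},\quad t_{\mathrm{mix}},\quad \epsilon_{\max},\quad \|\theta_0-\theta^\star\|,\quad \|\Se^{-1}\|,
\end{equation}
all defined below. Problem constants are denoted by $C$ and may change from line to line. The symbol $O(x)$ denotes a quantity of norm at most $Cx$, and $\tO(x)$ one of norm at most $C\ell^{c}x$ with $c$ absolute. For random quantities these are pointwise bounds on the event under consideration. The sign $\lesssim$ hides an absolute constant.

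\section{Main results}
\subsection{Q-learning with function approximation}
Consider a Markov decision process $(\mathcal S,\mathcal A,\mathrm P,r,\gamma)$ with $\gamma\in(0,1)$, a temperature $\lambda>0$, and features $\phi:\mathcal S\times\mathcal A\to\rset^d$. A behavior policy $\pi_b$ generates the Markov chain $z_t=(s_t,a_t,s_{t+1})$. We denote its kernel by $\bP$, and set $\cF_t=\sigma(z_0,\dots,z_t)$ and $\E_t=\E[\,\cdot\mid\cF_t]$. From a deterministic $\theta_0$, the algorithm computes
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t),\qquad
F(\theta,(s,a,s'))=\phi(s,a)\big(r(s,a)+\gamma V^\lambda_\theta(s')-\phi(s,a)^\top\theta\big),
\end{equation}
where $V_\theta^\lambda(s)=\lambda\log\sum_a\exp(\phi(s,a)^\top\theta/\lambda)$. Note that $\theta_{t+1}$ is $\cF_t$-measurable. Let $\pi_\theta^\lambda(a\mid s)$ be the policy proportional to $\exp(\phi(s,a)^\top\theta/\lambda)$. We adopt the model assumptions of \cite{source}, except that $z_0$ may have any law.

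\begin{assumA}\label{a:mdp}
The sets $\mathcal S,\mathcal A$ are finite, and $r$ is a deterministic function with values in $[0,1]$.
\end{assumA}
\begin{assumA}\label{a:mix}
The kernel $\bP$ has an invariant law $\mu$, and $\mathsf d_{\mathrm{tv}}(\bP^t(z,\cdot),\mu)\le4^{-\lfloor t/t_{\mathrm{mix}}\rfloor}$ for some $t_{\mathrm{mix}}\in\mathbb N$ and all $z,t$.
\end{assumA}
\begin{assumA}\label{a:features}
We have $\|\phi\|\le1$, and there is $\kappa>0$ such that for all $\theta$
\[
\E_{(s,a)\sim\mu}[\phi\phi^\top]-\gamma^2\,\E_{s\sim\mu,\,a\sim\pi^\lambda_\theta(\cdot\mid s)}[\phi\phi^\top]\succeq\kappa I.
\]
\end{assumA}

Taking traces shows that $\kappa\le1/d$. Under these assumptions the projected soft Bellman equation $\mu F(\theta,\cdot)=0$ has a unique solution $\theta^\star$. Put
\[
\Delta_t=\theta_t-\theta^\star,\quad f(x,z)=F(\theta^\star+x,z),\quad \varepsilon(z)=f(0,z),\quad J(z)=Df(0,z),\quad G=-\mu J .
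\]
Here and below $D$ differentiates in the first variable, while $\mu$ and $\bP$ act on $z$. By \cite[Lemmas~2--4]{source}, with $\epsilon_{\max}=1+(1+\gamma)\|\theta^\star\|+\gamma\lambda\log|\mathcal A|$,
\begin{equation}\label{eq:f}
\|\varepsilon(z)\|\le\epsilon_{\max},\qquad \|f(x,z)-f(x',z)\|\le2\|x-x'\|,\qquad \langle x,\mu f(x,\cdot)\rangle\le-\tfrac\kappa2\|x\|^2 .
\end{equation}
Hence $\|G\|\le2$ and $\langle x,Gx\rangle\ge\frac\kappa2\|x\|^2$, which gives $\|I-\alpha G\|\le1-\kappa\alpha/4$ for $0\le\alpha\le\kappa/8$. The $i$th derivative of $V_\theta^\lambda(s)$ is $\lambda^{1-i}$ times the $i$th cumulant of $\phi(s,a)$ under $\pi^\lambda_\theta(\cdot\mid s)$. Therefore
\begin{equation}\label{eq:smooth}
D^if(x,z)=O(1)\quad\text{for }1\le i\le4,\text{ uniformly in }x,z .
\end{equation}

For a function $h$ of $z$, let $\hat h=\sum_{j\ge0}(\bP^jh-\mu h)$. By \Aref{a:mix},
\begin{equation}\label{eq:poisson}
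\hat h-\bP\hat h=h-\mu h,\qquad \sup\|\hat h\|\le3t_{\mathrm{mix}}\sup\|h\| .
\end{equation}
Set $\varepsilon^{(0)}_{t+1}=\hat\varepsilon(z_{t+1})-\bP\hat\varepsilon(z_t)$. The noise covariance and the limiting covariance are
\[
\Se=\E_{z_0\sim\mu}\big[\varepsilon^{(0)}_1(\varepsilon^{(0)}_1)^\top\big],\qquad \Si=G^{-1}\Se G^{-\top}.
\]
The last assumption is implicit in \cite{source}, whose proof uses $\Si^{-1/2}$.
\begin{assumA}\label{a:cov}
The matrix $\Se$ is positive definite.
\end{assumA}

\paragraph{Step sizes and weights.}
Fix $n\ge10^4$, and put $m=\lceil n^{1/2}\rceil$ and $k=\lceil n^{3/8}\rceil$. We use the step sizes
\begin{equation}\label{eq:steps}
\alpha_t=\Big(\max\big\{n^{1/3},\ \min(t-4m,\ n-k-t)\big\}\Big)^{-3/4},\qquad 0\le t\le n .
\end{equation}
They equal $n^{-1/4}$ near both ends of the run and have order $n^{-3/4}$ in the middle. The weights $w_t$ interpolate linearly between the values
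\begin{equation}\label{eq:weights}
\begin{array}{c|cccccc}
t&0&2m&3m&4m&n-k&n\\\hline
w_t&0&0&-\varrho&1&1&0
\end{array}
\qquad\text{where $\varrho$ is determined by}\quad\sum_{t=1}^nw_t\alpha_t=0 .
\end{equation}
By Lemma~\ref{lem:design}, $0<\varrho<8$ and $n_w:=\sum_tw_t\ge n/2$. The estimator is
\begin{equation}\label{eq:estimator}
\hat\theta_n=\frac1{n_w}\sum_{t=1}^nw_t\theta_t .
\end{equation}
It is accumulated along the run with $O(d)$ memory.

\begin{remark}
The design has the following motivation. The bias of $\theta_t$ is roughly proportional to $\alpha_t$, so the constraint in \eqref{eq:weights} cancels it. The early steps are so large that about $2\sqrt n$ bounded negative weights suffice, and these change the covariance only by $O(n^{-1/2})$. Letting the steps grow again gives the last observations time to enter the average. This removes the term $n^{\omega-1}$ in \eqref{eq:old}. Finally, the equality $\alpha_m=\alpha_n$ cancels a second bias, of order $n^{-1/2}\log n$.
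\end{remark}

Except in Section~\ref{sec:lower} and Appendix~\ref{app:lower}, we assume \Aref{a:mdp}--\Aref{a:cov} and use \eqref{eq:steps}--\eqref{eq:weights}. In all auxiliary statements we also assume that $n$ exceeds a sufficiently large problem constant. This loses nothing in Theorem~\ref{thm:main}, because $\dc\le1$.

\subsection{High-probability bounds for Q-learning}
The moment bounds of \cite{source} concern decreasing step sizes, so we first control the iterates under \eqref{eq:steps}. Define
\[
\beta_t=\sqrt{\alpha_t},\qquad y_t=\Delta_t/\beta_t,\qquad \delta_t=\alpha_t^{-1}-\alpha_{t-1}^{-1},\qquad \g{i}{j}=\prod_{l=i}^j(1-\kappa\alpha_l/4).
\]
Empty products equal one. For a constant $B\ge1$, introduce the stopping time
\[
\nu=n\wedge\min\{t:\|y_t\|^2>\Lambda_t\},\qquad \Lambda_t=B\ell+8\,\g{0}{t-1}\|y_0\|^2 .
\]
\begin{proposition}\label{prop:last}
There is a problem constant $B$ such that $\Pb(\nu<n)\le1/n$. Moreover, for $t\ge m$, on the event $\{t<\nu\}$,
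\begin{equation}\label{eq:good}
\Delta_t=\tO(\beta_t),\qquad \Delta_{t+1}=\tO(\beta_t),\qquad \Delta_{t+1}-\Delta_t=O(\alpha_t).
\end{equation}
\end{proposition}
\paragraph{Proof sketch.}
After adding a Poisson correction, $\|y_t\|^2$ satisfies a contracting recursion whose martingale part has bounded increments before time $\nu$. Azuma's inequality then prevents an early exit. The full proof is in Appendix~\ref{app:last}.

\subsection{Gaussian approximation for Q-learning}
\paragraph{Error decomposition.}
Put $\eta(x,z)=f(x,z)+Gx$. Then $\Delta_{t+1}=(I-\alpha_tG)\Delta_t+\alpha_t\eta(\Delta_t,z_t)$. Let
\[
\Gamma_{i:j}=\prod_{l=i}^j(I-\alpha_lG),\qquad \Q_j=\alpha_j\sum_{t=j+1}^nw_t\Gamma_{j+1:t-1},\qquad \R_j=G\Q_j-w_jI .
\]
Since $w_t=0$ for $t\le2m$, unrolling the recursion from time $m$ gives
\begin{equation}\label{eq:unroll}
\sum_{t=1}^nw_t\Delta_t=\alpha_{m-1}^{-1}\Q_{m-1}\Delta_m+\sum_{t=m}^{n-1}\Q_t\,\eta(\Delta_t,z_t).
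\end{equation}
For the rate $n^{-1/2}$ we need to write this sum as a martingale plus a bounded remainder. The fluctuations of the nonlinear terms are too large for the remainder, so we include them in the martingale.

Let $\mathcal P$ be the class of scalar or $\rset^d$-valued functions $\psi(y,z)$ that are polynomials in $y$, of degree bounded by an absolute constant, with coefficients $O(1)$ uniformly in $z$. One step of the rescaled recursion is described by the operator
\[
\cL_\beta\psi(y,z)=(\bP\psi)\big(y+\beta f(\beta y,z),z\big)-\psi(y,z).
\]
\begin{lemma}\label{lem:corrector}
Let $\eta_0,\dots,\eta_3\in\mathcal P$. Suppose that $\eta_0$ does not depend on $y$ and that $\mu\eta_0=\mu\eta_1=0$. Then there are $\psi_0,\dots,\psi_3\in\mathcal P$, constants $b_2,b_3=O(1)$ and an absolute integer $c$ such that $\psi^\beta=\sum_{i=0}^3\beta^i\psi_i$ satisfies
\begin{equation}\label{eq:corrector}
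\sum_{i=0}^3\beta^i\eta_i+\cL_\beta\psi^\beta=\beta^2b_2+\beta^3b_3+O\big(\beta^4(1+\|y\|^2)^c\big),\qquad 0\le\beta\le1 .
\end{equation}
Here $\psi_0(y,z)=\hat\eta_0(z)+p_0(y)$ for a polynomial $p_0$. If each $\eta_i$ is homogeneous of degree $i$ in $y$, then $b_3=0$, $p_0$ is homogeneous of degree two, and $\psi_1$ is the sum of a function linear in $y$ and a function of $y$ alone.
\end{lemma}
The proof is in Appendix~\ref{app:remainder}. Given such a $\psi^\beta$, set
\begin{equation}\label{eq:zeta}
\Psi_t(x,z)=\psi^{\beta_t}(x/\beta_t,z),\qquad \zeta_{t+1}=\Psi_t(\Delta_{t+1},z_{t+1})-\bP\Psi_t(\Delta_{t+1},z_t).
\end{equation}
Then $\E_t\zeta_{t+1}=0$. We apply the lemma to the Taylor terms $\eta_i(y,z)=D^i\eta(0,z)[y,\dots,y]/i!$. This is allowed, since $\eta_0=\varepsilon$ and $\eta_1=(J+G)y$ are centered. With this choice, define
\[
M_t=\sum_{j=m}^{t-1}\Q_j\zeta_{j+1},\qquad \mathcal R_n=\sum_{t=1}^nw_t\Delta_t-M_n .
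\]
The next two statements are proved in Appendices~\ref{app:remainder} and~\ref{app:gauss}.
\begin{proposition}\label{prop:remainder}
There is a problem constant $C$ such that $\Pb(\|\mathcal R_n\|>C)\le C/n$.
\end{proposition}
\begin{proposition}\label{prop:martingale}
It holds that $\dc\big(M_n,\cN(0,n\Si)\big)=O(n^{-1/2})$.
\end{proposition}

\paragraph{Gaussian approximation.}
We can now state the main result.
\begin{theorem}\label{thm:main}
Assume \Aref{a:mdp}--\Aref{a:cov}, and define $\hat\theta_n$ by \eqref{eq:update} and \eqref{eq:steps}--\eqref{eq:estimator}. Then, for every $n\ge10^4$ and every law of $z_0$,
\[
\dc\big(\sqrt n(\hat\theta_n-\theta^\star),\ \cN(0,\Si)\big)\le\frac{C}{\sqrt n},
\]
where $C$ is bounded by a fixed polynomial in the parameters \eqref{eq:parameters}.
\end{theorem}
\begin{proof}
We have $\|\Si^{-1}\|\le4\|\Se^{-1}\|$. Apply Lemma~\ref{lem:smoothing}(a) with $X=M_n$ and $X'=\mathcal R_n$. By Propositions~\ref{prop:remainder} and~\ref{prop:martingale},
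\[
\dc\Big(\sum_{t=1}^nw_t\Delta_t,\ \cN(0,n\Si)\Big)=O(n^{-1/2}).
\]
Multiplying both arguments by $\sqrt n/n_w$ does not change the distance. They become $\sqrt n(\hat\theta_n-\theta^\star)$ and $\cN(0,(n/n_w)^2\Si)$. By Lemma~\ref{lem:design}, $n/n_w=1+O(n^{-1/2})$, and the Gaussian comparison \eqref{eq:comparison} finishes the proof.
\end{proof}

\paragraph{Discussion.}
Theorem~\ref{thm:main} and the bound \eqref{eq:old} have the same update rule, sample size, metric and Gaussian law. The exponent improves from $1/4$ to $1/2$ and the logarithms disappear. The step-size condition of \cite{source} involves $\kappa$ and $t_{\mathrm{mix}}$, whereas \eqref{eq:steps}--\eqref{eq:weights} involve only $n$. As in \cite{source}, the sizes of the state and action spaces enter explicitly only through $\log|\mathcal A|$.

The theorem has two limitations. The horizon must be fixed in advance, while in \cite{source} it enters only through a polylogarithmic offset. We also do not optimize the polynomial dependence on $d$. The bound of \cite{source} displays a factor $d^{1/2}$, although its hidden constant contains powers of $1/\kappa\ge d$.

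\subsection{Lower bounds}\label{sec:lower}
For an estimator $\tilde\theta$ and a problem $\mathcal M$, write $\mathsf d_n(\tilde\theta,\mathcal M)=\dc(\sqrt n(\tilde\theta-\theta^\star),\cN(0,\Si))$, computed under $\mathcal M$ with $z_0\sim\mu$.
\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ for which the following holds for all $n\ge n_0$. All problems below have $d=1$ and satisfy \Aref{a:mdp}--\Aref{a:cov}. With $\theta_0=4$, their parameters \eqref{eq:parameters} are bounded by an absolute constant.
\begin{enumerate}
\item[(a)] There is a family $(\mathcal M_p)_{p\in[1/4,1/3]}$ such that every estimator $\tilde\theta$ based on $z_0,\dots,z_{n-1}$, possibly randomized, satisfies
\[
\sup_p\mathsf d_n(\tilde\theta,\mathcal M_p)\ge c\,n^{-1/2}.
\]
\item[(b)] There are two problems $\mathcal M,\mathcal M'$ with the following property. Run \eqref{eq:update} from $\theta_0=4$ with any deterministic $\alpha_t\in[0,1]$. Let $\tilde\theta=n^{-1}\sum_{t=1}^nw_t\theta_t$, with any deterministic $w_t\ge0$ that sum to $n$. Then
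\[
\max\{\mathsf d_n(\tilde\theta,\mathcal M),\mathsf d_n(\tilde\theta,\mathcal M')\}\ge c\,n^{-1/3}.
\]
\end{enumerate}
\end{theorem}
\paragraph{Discussion.}
The proof is in Appendix~\ref{app:lower}. Part (a) is a short testing argument in the spirit of Pfanzagl \cite{pfanzagl}. Part (b) exploits the conflict between bias and variance found in \cite{zhangxie,liu,belomestny} for polynomial step sizes. It allows the step sizes and weights to depend on $n$ and requires no monotonicity. In particular, it covers the Polyak--Ruppert average, tail averages and the last iterate.

\section{Conclusion}
Entropy-regularized Q-learning with function approximation attains the optimal Berry--Esseen rate $n^{-1/2}$ towards the Polyak--Ruppert limit, once the step sizes and averaging weights are chosen jointly. Negative weights cannot be avoided. We have not determined the optimal dependence on the dimension, or the best rate for a single run with unknown horizon.

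\appendix
\section{Notations}
The deterministic estimates for the following sequences are collected in Appendix~\ref{app:aux}, which does not depend on the other appendices.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Meaning}\\\midrule
$m,\ k,\ \ell,\ \varsigma$&$\lceil n^{1/2}\rceil,\ \lceil n^{3/8}\rceil,\ \log n,\ n^{-1/12}$\\
$\beta_t,\ \delta_t$&$\sqrt{\alpha_t}$ (at most $n^{-1/8}$), $\ \alpha_t^{-1}-\alpha_{t-1}^{-1}$\\
$\Q_t,\ \R_t$&coefficient of the noise in \eqref{eq:unroll}, $\ G\Q_t-w_tI$\\
$q_t,\ v_t$&$\min\{1,(n-t)/k\}$, $\ \sum_{j=t}^{n-1}q_j^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Proposition~\ref{prop:last}}\label{app:last}
In this proof $C$ does not depend on $B$. By \eqref{eq:f} and \eqref{eq:poisson}, $\hat f(x,z)$ is $C$-Lipschitz in $x$ and has norm at most $C(1+\|x\|)$. Define
\[
\mathcal V_t=\|y_t\|^2+2\langle\Delta_t,\hat f(\Delta_t,z_t)\rangle .
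\]
The second term has modulus at most $C(1+\alpha_t\|y_t\|^2)$. As $\alpha_t\le n^{-1/4}$ and $n$ is large,
\begin{equation}\label{eq:sandwich}
\tfrac12\|y_t\|^2-C\le\mathcal V_t\le2\|y_t\|^2+C .
\end{equation}
Expanding $\|\Delta_{t+1}\|^2$ and using \eqref{eq:poisson}, we get
\begin{align*}
\E_t\mathcal V_{t+1}-\mathcal V_t={}&2\langle\Delta_t,\mu f(\Delta_t,\cdot)\rangle+\delta_{t+1}\|\Delta_{t+1}\|^2+\alpha_t\|f(\Delta_t,z_t)\|^2\\
&+2\langle\Delta_{t+1},\bP\hat f(\Delta_{t+1},z_t)\rangle-2\langle\Delta_t,\bP\hat f(\Delta_t,z_t)\rangle .
\end{align*}
Here $\|\Delta_{t+1}-\Delta_t\|\le C\alpha_t(1+\|\Delta_t\|)$, and $|\delta_{t+1}|\le\kappa/32$ by Lemma~\ref{lem:design}. By \eqref{eq:f} and \eqref{eq:sandwich}, the right-hand side is at most
\[
-\tfrac{31}{32}\kappa\|\Delta_t\|^2+C\alpha_t(1+\|\Delta_t\|^2)\le-\tfrac\kappa2\|\Delta_t\|^2+C\alpha_t\le-\tfrac\kappa4\alpha_t\mathcal V_t+C\alpha_t .
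\]
Put $\xi_{j+1}=\mathcal V_{j+1}-\E_j\mathcal V_{j+1}$. Iterating and using \eqref{eq:sums} gives
\begin{equation}\label{eq:V}
\mathcal V_{t+1}\le\g{0}{t}\mathcal V_0+C+\sum_{j=0}^t\g{j+1}{t}\,\xi_{j+1}.
\end{equation}

We may assume $B\ell\alpha_0\le1$. On $\{j<\nu\}$ we then have $\|\Delta_j\|^2\le\alpha_j\Lambda_j\le1+8\|\Delta_0\|^2$. Consequently $\|\Delta_{j+1}-\Delta_j\|\le C\alpha_j$ and
\[
|\xi_{j+1}|\le C\|\Delta_{j+1}\|(1+\|\Delta_{j+1}\|)\le C\sqrt{\alpha_j\Lambda_j}.
\]
Since $\g{j+1}{t}\Lambda_j\le2\Lambda_{t+1}$, \eqref{eq:sums} yields $\sum_{j\le t}\g{j+1}{t}^2\alpha_j\Lambda_j\le C\Lambda_{t+1}$. By Azuma's inequality and a union bound, with probability at least $1-1/n$,
\[
\sum_{j=0}^t\g{j+1}{t}\,\xi_{j+1}\mathbf 1\{j<\nu\}\le C\sqrt{\ell\Lambda_{t+1}}\qquad\text{for all }t<n .
\]
On this event take $t=\nu-1\ge0$ in \eqref{eq:V}. By \eqref{eq:sandwich},
\[
\|y_\nu\|^2\le4\g{0}{\nu-1}\|y_0\|^2+C+C\sqrt{\ell\Lambda_\nu}\le\big(\tfrac12+CB^{-1/2}\big)\Lambda_\nu .
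\]
For $B$ large this is at most $\Lambda_\nu$, which forces $\nu=n$.

Finally, for $t\ge m$ we have $\g{0}{t-1}/\alpha_0\le n^{1/4}e^{-\kappa n^{1/4}/4}\le4/\kappa$. Thus $\Lambda_t=O(\ell)$, and \eqref{eq:good} follows.\qed

\section{Bounds for the Remainder}\label{app:remainder}
\begin{proof}[Proof of Lemma~\ref{lem:corrector}]
The first Taylor coefficients of $\beta\mapsto\cL_\beta\psi$ at zero are $\cL^{(0)}\psi=\bP\psi-\psi$ and
\begin{align*}
\cL^{(1)}\psi&=D(\bP\psi)[\varepsilon],\qquad\qquad \cL^{(2)}\psi=D(\bP\psi)[Jy]+\tfrac12D^2(\bP\psi)[\varepsilon,\varepsilon],\\
\cL^{(3)}\psi&=\tfrac12D(\bP\psi)\big[D^2f(0,\cdot)[y,y]\big]+D^2(\bP\psi)[\varepsilon,Jy]+\tfrac16D^3(\bP\psi)[\varepsilon,\varepsilon,\varepsilon].
\end{align*}
These operators and the map $h\mapsto\hat h$ preserve $\mathcal P$. The operators $\cL^{(1)}$ and $\cL^{(3)}$ reverse parity in $y$, and the others preserve it. For a polynomial $p$ in $y$ alone we have $\cL^{(0)}p=0$ and $\mu\cL^{(1)}p=0$. Define
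\[
\mathcal Dp=\mu\Big(\cL^{(2)}p+\cL^{(1)}\widehat{\cL^{(1)}p}\Big)=-Dp[Gy]+\mu\Big(\tfrac12D^2p[\varepsilon,\varepsilon]+D^2p[\bP\hat\varepsilon,\varepsilon]\Big).
\]

We claim that for each $h\in\mathcal P$ depending on $y$ alone, there is such a $p\in\mathcal P$ for which $h+\mathcal Dp$ is constant, and that the constant is zero if $h$ is odd. By linearity, let $h$ be homogeneous of degree $i\ge1$. Set $p(y)=\int_0^\infty h(e^{-sG}y)\,ds$. The integral converges because $\|e^{-sG}\|\le e^{-\kappa s/2}$. It is homogeneous of degree $i$ and satisfies $Dp[Gy]=h$. Therefore $h+\mathcal Dp$ vanishes if $i=1$, and is homogeneous of degree $i-2$ otherwise. Induction on $i$ proves the claim.

Now define successively
\[
\Theta_i=\eta_i+\sum_{j=1}^i\cL^{(j)}\psi_{i-j},\qquad \psi_i=\hat\Theta_i+p_i\qquad(0\le i\le3),
\]
where $p_2=p_3=0$ and the polynomials $p_0(y),p_1(y)$ are to be chosen. By \eqref{eq:poisson}, the coefficient of $\beta^i$ on the left of \eqref{eq:corrector} is $\Theta_i+\cL^{(0)}\psi_i=\mu\Theta_i$. Since $\hat\eta_0$ does not depend on $y$, we have $\Theta_1=\eta_1+\cL^{(1)}p_0$. Hence
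\[
\mu\Theta_0=\mu\Theta_1=0,\qquad \mu\Theta_2=\mu(\eta_2+\cL^{(1)}\hat\eta_1)+\mathcal Dp_0,\qquad \mu\Theta_3=h_3+\mathcal Dp_1,
\]
where $h_3$ is the value of $\mu\Theta_3$ for $p_1=0$. By the claim, we can choose $p_0$ so that $\mu\Theta_2$ is a constant $b_2$, and then $p_1$ so that $\mu\Theta_3$ is a constant $b_3$. By \eqref{eq:f} and \eqref{eq:smooth}, the fourth $\beta$-derivative of the left side of \eqref{eq:corrector} is $O((1+\|y\|^2)^c)$ on $[0,1]$. Taylor's formula gives \eqref{eq:corrector}.

Suppose that each $\eta_i$ is homogeneous of degree $i$. Then $\mu\cL^{(1)}\hat\eta_1$ is constant, so $p_0$ is homogeneous of degree two and $\hat\Theta_1$ is linear in $y$. For $p_1=0$ the functions $\psi_0,\psi_1,\psi_2$ are respectively even, odd and even. Thus $h_3$ is odd, and $b_3=0$.
\end{proof}

Take any $\psi^\beta$ given by Lemma~\ref{lem:corrector}, with the notation \eqref{eq:zeta}. Since $\Delta_{t+1}/\beta_t=y_t+\beta_tf(\beta_ty_t,z_t)$,
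\[
-\cL_{\beta_t}\psi^{\beta_t}(y_t,z_t)=\zeta_{t+1}+\Psi_t(\Delta_t,z_t)-\Psi_t(\Delta_{t+1},z_{t+1}).
\]
For deterministic scalars or matrices $c_t$, summation by parts gives
\begin{equation}\label{eq:parts}
\begin{aligned}
-\sum_{t=m}^{n-1}c_t\cL_{\beta_t}\psi^{\beta_t}(y_t,z_t)={}&\sum_{t=m}^{n-1}c_t\zeta_{t+1}+c_m\Psi_m(\Delta_m,z_m)-c_n\Psi_n(\Delta_n,z_n)\\
&+\sum_{t=m+1}^n(c_t\Psi_t-c_{t-1}\Psi_{t-1})(\Delta_t,z_t).
\end{aligned}
\end{equation}
On $\{\nu=n\}$ we have $y_t=\tO(1)$ for $m\le t\le n$. As $\alpha_t/\alpha_{t-1}=1-\alpha_t\delta_t$, on this event
\begin{equation}\label{eq:Psi}
\Psi_t(\Delta_t,z_t)=\psi_0(y_t,z_t)+\tO(\beta_t)=\tO(1),\qquad (\Psi_t-\Psi_{t-1})(\Delta_t,z_t)=\tO(\alpha_t|\delta_t|).
\end{equation}
These pointwise bounds alone would leave logarithms in the remainder. The next lemma removes them by averaging over time. Recall that $\varsigma=n^{-1/12}$.

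\begin{lemma}\label{lem:average}
Let $h\in\mathcal P$, and let the deterministic sequence $(c_t)_{t=m}^n$ satisfy
\begin{equation}\label{eq:c}
\bv c=\tO(\varsigma),\qquad \sum_{t=m}^n\alpha_t\|c_t\|=\tO(1),\qquad \sum_{t=m+1}^n\alpha_tc_t=O(1).
\end{equation}
Then $\sum_{t=m+1}^n\alpha_tc_th(y_t,z_t)=O(1)$ outside an event of probability $O(1/n)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:corrector} with $\eta_2=h$ and $\eta_0=\eta_1=\eta_3=0$. On $\{\nu=n\}$, the left side of \eqref{eq:parts} equals
\[
\sum_{t=m}^{n-1}\alpha_tc_t\big(h(y_t,z_t)-b_2\big)+\tO(n^{-1/8}).
\]
Shifting the summation range to $m<t\le n$ costs $\tO(\varsigma)$. By \eqref{eq:Psi} and the bound $\sum_t\alpha_t|\delta_t|\lesssim\ell$ of Lemma~\ref{lem:design}, the terms on the right of \eqref{eq:parts} other than the martingale add up to $\tO(\varsigma)$.

In the present case $\psi_0$ does not depend on $z$, so $\zeta_{t+1}=\tO(\beta_t)$ on $\{t<\nu\}$. Also $\sum_t\alpha_t\|c_t\|^2=\tO(\varsigma)$. Azuma's inequality in each coordinate gives $\sum_tc_t\zeta_{t+1}\mathbf 1\{t<\nu\}=\tO(\varsigma^{1/2})$ outside an event of probability $O(1/n)$. By Proposition~\ref{prop:last}, with probability $1-O(1/n)$ the sum in the statement equals $\sum_{t>m}\alpha_tc_tb_2+\tO(\varsigma^{1/2})=O(1)$.
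\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
We return to the corrector built from the Taylor terms of $\eta$, and work on $\{\nu=n\}$. By \eqref{eq:smooth}, \eqref{eq:corrector} and $b_3=0$,
\[
\eta(\Delta_t,z_t)=\alpha_tb_2-\cL_{\beta_t}\psi^{\beta_t}(y_t,z_t)+O\big(\alpha_t^2(1+\|y_t\|^2)^c\big).
\]
Insert this into \eqref{eq:unroll}, and use \eqref{eq:parts} with $c_t=\Q_t$. We have $\Q_n=0$. By Lemma~\ref{lem:Q}(a), the contribution of the initial value $\Delta_m$, the boundary term at $m$ and the Taylor error at $t=m$ are $\tO(1/n)$. By Lemma~\ref{lem:Q}(b), $\sum_t\alpha_t\Q_tb_2=O(1)$. Therefore
\begin{equation}\label{eq:rem}
\mathcal R_n=O(1)+O\Big(\sum_{t=m+1}^n\alpha_t^2(1+\|y_t\|^2)^c\Big)+\sum_{t=m+1}^n(\Q_t\Psi_t-\Q_{t-1}\Psi_{t-1})(\Delta_t,z_t).
\end{equation}
Since $\psi_0=\hat\varepsilon+p_0$ with $p_0$ homogeneous of degree two,
\[
(\Psi_t-\Psi_{t-1})(\Delta_t,z_t)=\alpha_t\delta_t\,p_0(y_t)+\tO(\beta_t\alpha_t|\delta_t|).
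\]
Moreover, $\Q_t-\Q_{t-1}=\alpha_t(\R_t-\delta_t\Q_{t-1})$ by \eqref{eq:dQ}. Together with \eqref{eq:Psi}, this shows that the $t$th term of the last sum in \eqref{eq:rem} is
\[
\alpha_t\R_t\,\psi_0(y_t,z_t)-\alpha_t\delta_t\Q_{t-1}\,\hat\varepsilon(z_t)+\tO\big(\beta_t\alpha_t(\|\R_t\|+|\delta_t|)\big).
\]
The error terms add up to $\tO(n^{-1/8})$. By Lemma~\ref{lem:Q}(b), the sequences $\alpha_t$, $\R_t$ and $\delta_t\Q_{t-1}$ satisfy \eqref{eq:c}. Apply Lemma~\ref{lem:average} to them with $h=(1+\|y\|^2)^c$, $h=\psi_0$ and $h=\hat\varepsilon$, respectively. Each remaining sum is $O(1)$ with probability $1-O(1/n)$.
\end{proof}

\section{Gaussian Comparison and Martingale Approximation}\label{app:gauss}
\subsection{Anti-concentration and smoothing}
For positive definite $\Sigma,\Sigma'$, \cite[Theorem~1.1]{devroye} gives, in terms of the Frobenius norm,
\begin{equation}\label{eq:comparison}
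\dc\big(\cN(0,\Sigma'),\cN(0,\Sigma)\big)\le\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\mathrm F}.
\end{equation}
For convex $\mathsf C$, the sets $\mathsf C^r=\{x:\dist(x,\mathsf C)\le r\}$ and $\mathsf C^{-r}=\{x:\dist(x,\rset^d\setminus\mathsf C)>r\}$ are convex. Their difference is $\{x:\dist(x,\partial\mathsf C)\le r\}$. If $\Xi$ is Gaussian with covariance at least $\sigma^2I$, then by \cite{ball} (see also \cite{bentkus})
\begin{equation}\label{eq:ball}
\Pb(\dist(\Xi,\partial\mathsf C)\le r)\lesssim d^{1/4}r/\sigma .
\end{equation}
The next lemma is standard, cf.\ \cite{gotze}. Throughout, $Z\sim\cN(0,I)$ is independent of all other variables.

\begin{lemma}\label{lem:smoothing}
Let $\Xi$ be as above. For random vectors $X,X'$ and numbers $r,N>0$, with an absolute constant $c$:
\begin{enumerate}
\item[(a)] $\dc(X+X',\Xi)\le\dc(X,\Xi)+c\,d^{1/4}r/\sigma+\Pb(\|X'\|>r)$;
\item[(b)] $\dc(X,\Xi)\le2\,\dc(X+\sqrt NZ,\Xi)+c\,d^{3/4}\sqrt N/\sigma$.
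\end{enumerate}
\end{lemma}
\begin{proof}
On $\{\|X'\|\le r\}$, the event $\{X+X'\in\mathsf C\}$ lies between $\{X\in\mathsf C^{-r}\}$ and $\{X\in\mathsf C^r\}$. Thus (a) follows from \eqref{eq:ball}.

For (b), put $\xi=\sqrt NZ$ and $r=2\sqrt{dN}$, so that $\pi:=\Pb(\|\xi\|\le r)\ge3/4$. Let $\Upsilon(\mathsf C)=\Pb(X\in\mathsf C)-\Pb(\Xi\in\mathsf C)$, and let $\epsilon$ be the bound \eqref{eq:ball} at radius $2r$. For $\|x\|\le r$,
\[
\mathsf C^{-2r}\subset\mathsf C^{-r}-x\subset\mathsf C\subset\mathsf C^r-x\subset\mathsf C^{2r}.
\]
Hence $\Upsilon(\mathsf C^r-x)\ge\Upsilon(\mathsf C)-\epsilon$ and $-\Upsilon(\mathsf C^{-r}-x)\ge-\Upsilon(\mathsf C)-\epsilon$. For other $x$, both left sides are at least $-\dc(X,\Xi)$. Integrating over the law of $\xi$ and taking the supremum over $\mathsf C$, we get
\[
(2\pi-1)\dc(X,\Xi)\le\dc(X+\xi,\Xi+\xi)+\epsilon .
\]
Finally, \eqref{eq:ball} applied conditionally on $\xi$ gives $\dc(\Xi+\xi,\Xi)\lesssim d^{1/4}\E\|\xi\|/\sigma$.
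\end{proof}

\subsection{A Berry--Esseen bound for martingales}
In the following lemma, $\Omega_t$ and $K_t$ approximate the conditional covariance and one sixth of the conditional third cumulant of the remaining sum. Including $K_t$ removes the logarithm usually present in martingale Berry--Esseen bounds.

\begin{lemma}\label{lem:lindeberg}
Let $(\cF_t)_{t=m}^n$ be a filtration with $\cF_m$ trivial, and let $\nu$ be a stopping time with $m<\nu\le n$. Let $M_t$ be a martingale in $\rset^d$ with $M_m=0$. Let $\Omega_t$ be adapted symmetric matrices and $K_t$ adapted tensors of order three, with $\Omega_n=0$ and $K_n=0$. Write $X_{t+1}=M_{t+1}-M_t$ and $Y_{t+1}=\Omega_{t+1}-\Omega_t$.

Let $L\ge1$, $q_t\in[0,1]$ and $e_t,e_t'\ge0$ be deterministic, and put $v_t=\sum_{j=t}^{n-1}q_j^2$. Suppose that
\begin{equation}\label{eq:budget}
\sum_{t=m}^{n-1}q_t^2\Big(\frac{e_t}{\sqrt{1+v_t}}+\frac{e_t'}{1+v_t}\Big)\le L,
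\end{equation}
and that on $\{t<\nu\}$:
\begin{enumerate}
\item[(i)] $\|X_{t+1}\|\le Lq_t$ and $\|Y_{t+1}\|+\|K_{t+1}-K_t\|\le Lq_t^2$;
\item[(ii)] $\Omega_t\succeq(v_t/L-L)I$ and $\|\Omega_t\|+\|K_t\|\le L(1+v_t)$;
\item[(iii)] $\|\E_t[X_{t+1}^{\otimes2}+Y_{t+1}]\|\le e_tq_t^2$;
\item[(iv)] $\|\E_t[\frac16X_{t+1}^{\otimes3}+\frac12X_{t+1}\otimes Y_{t+1}+K_{t+1}-K_t]\|\le e'_tq_t^2$.
\end{enumerate}
Then there are $N\ge4L$ and $C$, depending only on $(L,d)$ and polynomially bounded in them, such that
\[
\dc\big(M_n,\cN(0,\Omega_m+NI)\big)\le C(1+v_m)^{-1/2}+C\,\Pb(\nu<n).
\]
\end{lemma}
\begin{proof}
Constants in this proof are polynomial in $(L,d)$ and, until the last line, independent of $N\ge4L$. Put
\[
P_t=\Omega_t+NI,\qquad \sigma_t^2=v_t+N,\qquad \Xi\sim\cN(0,P_m),\qquad \mathsf d=\dc(M_\nu,\Xi).
\]
Fix a convex set $\mathsf C$ with nonempty boundary, and define
\begin{gather*}
\varphi(x,P)=\Pb(x+P^{1/2}Z\in\mathsf C),\qquad \mathcal U_t=\varphi(M_t,P_t)+\langle D^3\varphi(M_t,P_t),K_t\rangle,\\
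\mathcal B_t=\big(1+\dist(M_t,\partial\mathsf C)/\sigma_t\big)^{-2}.
\end{gather*}

\emph{Derivative bounds.} Work on $\{t<\nu\}$, and abbreviate $X=X_{t+1}$, $Y=Y_{t+1}$. Consider the path $(x,P)=(M_t+sX,P_t+s^2Y)$, $s\in[0,1]$. By (i) and (ii), $\sigma_t^2I/(2L)\preceq P\preceq3L\sigma_t^2I$ along it.

For $j\ge1$, differentiating the Gaussian density expresses $D^j\varphi(x,P)$ as the expectation of $\mathbf 1_{\mathsf C}(x+P^{1/2}Z)$ times a Hermite tensor. This tensor has mean zero and $L^2$ norm at most $C\sigma_t^{-j}$. We may therefore subtract $\mathbf 1_{\mathsf C}(x)$ from the indicator. The Cauchy--Schwarz inequality, followed by Markov's inequality with the fourth moment, gives
\begin{equation}\label{eq:derivatives}
\|D^j\varphi(x,P)\|\le C\sigma_t^{-j}\,\Pb\big(\|P^{1/2}Z\|\ge\dist(x,\partial\mathsf C)\big)^{1/2}\le C\sigma_t^{-j}\mathcal B_t,\qquad 1\le j\le9,
\end{equation}
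where the probability is over $Z$ only.

\emph{One step.} By the heat equation, differentiation in $s$ acts on $\varphi$ and its derivatives as $\langle X,D\rangle+s\langle Y,D^2\rangle$. An $i$th derivative in $s$ is thus a sum of terms with $a$ factors $X$, $b$ factors $Y$ and $a+2b$ spatial derivatives, where $i\le a+2b\le2i$. By (i) and \eqref{eq:derivatives}, the $i$th derivative of $\varphi$ along the path is $O((q_t/\sigma_t)^i\mathcal B_t)$ for $1\le i\le4$. That of $D^3\varphi$ is $O(\sigma_t^{-3}(q_t/\sigma_t)^i\mathcal B_t)$ for $i\le3$.

Expand $\varphi$ to third order in $s$, $\langle D^3\varphi,K_t\rangle$ to second order, and $\langle D^3\varphi,K_{t+1}-K_t\rangle$ to order zero. Use $\|K_t\|\le L\sigma_t^2$, and put $\chi=\varphi+\langle D^3\varphi,K_t\rangle$. With all derivatives evaluated at $(M_t,P_t)$, we obtain
\begin{align*}
\mathcal U_{t+1}-\mathcal U_t={}&D\chi[X]+\tfrac12\langle D^2\chi,X^{\otimes2}+Y\rangle\\
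&+\big\langle D^3\varphi,\tfrac16X^{\otimes3}+\tfrac12X\otimes Y+K_{t+1}-K_t\big\rangle+O(q_t^2\sigma_t^{-4}\mathcal B_t).
\end{align*}
Here $\E_tX=0$ and $\|D^2\chi\|\le C\sigma_t^{-2}\mathcal B_t$. By (iii) and (iv),
\begin{equation}\label{eq:onestep}
|\E_t\mathcal U_{t+1}-\mathcal U_t|\le C\rho_t\mathcal B_t,\qquad \rho_t=q_t^2\big(e_t\sigma_t^{-2}+e_t'\sigma_t^{-3}+\sigma_t^{-4}\big).
\end{equation}
Since $\sum_tq_t^2\sigma_t^{-3}\le\int_N^\infty x^{-3/2}dx\le2$, condition \eqref{eq:budget} yields
\begin{equation}\label{eq:rho}
\sum_t\rho_t\sigma_t\le L+2,\qquad \sum_t\rho_t\le(L+2)/\sqrt N .
\end{equation}

\emph{Anti-concentration.} On $\{t<\nu\}$ we have $\E_t\|M_\nu-M_t\|^2\le L^2v_t$. So $\|M_\nu-M_t\|\le2L\sigma_t$ with conditional probability at least $1/2$. By \eqref{eq:ball}, for $r\ge0$,
\[
\Pb\big(t<\nu,\ \dist(M_t,\partial\mathsf C)\le r\sigma_t\big)\le2\Pb\big(\dist(M_\nu,\partial\mathsf C)\le(r+2L)\sigma_t\big)\le4\mathsf d+C(1+r)\frac{\sigma_t}{\sigma_m}.
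\]
Integrating against $2(1+r)^{-3}dr$ gives $\E[\mathcal B_t\mathbf 1\{t<\nu\}]\le C(\mathsf d+\sigma_t/\sigma_m)$.

\emph{Conclusion.} Summing \eqref{eq:onestep} and using \eqref{eq:rho}, we get $|\E\,\mathcal U_\nu-\mathcal U_m|\le C\mathsf d/\sqrt N+C/\sigma_m$. By \eqref{eq:derivatives} at $t=m$ and at $t=\nu-1$, we have $|\mathcal U_m-\Pb(\Xi\in\mathsf C)|\le C/\sigma_m$ and $|\mathcal U_\nu|\le C$. On $\{\nu=n\}$, $\mathcal U_\nu=\varphi(M_\nu,NI)$. Taking the supremum over $\mathsf C$ gives
\[
\dc(M_\nu+\sqrt NZ,\Xi)\le C\mathsf d/\sqrt N+C/\sigma_m+C\,\Pb(\nu<n).
\]
By Lemma~\ref{lem:smoothing}(b), $\mathsf d\le C_1\mathsf d/\sqrt N+C\sqrt N/\sigma_m+C\,\Pb(\nu<n)$, with $C_1$ independent of $N$. Choose $N=\max\{4L,4C_1^2\}$ and absorb the first term on the left. Replacing $M_\nu$ by $M_n$ costs at most $\Pb(\nu<n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:martingale}}
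We verify the hypotheses of Lemma~\ref{lem:lindeberg} with the nonincreasing sequence $q_t=\min\{1,(n-t)/k\}$. All random bounds below hold for $t\ge m$ on $\{t<\nu\}$.

\paragraph{The increments.}
Functions of $y$ alone do not contribute to $\zeta_{t+1}$. By the description of $\psi_0,\psi_1$ in Lemma~\ref{lem:corrector}, \eqref{eq:good} and Lemma~\ref{lem:Q}(a), there is a deterministic matrix function $H=O(1)$ such that
\begin{equation}\label{eq:X}
X_{t+1}=\Q_t\zeta_{t+1}=\Q_t\big(\varepsilon^{(0)}_{t+1}+H(z_t,z_{t+1})\Delta_t\big)+\tO(q_t\alpha_t).
\end{equation}
In particular $X_{t+1}=O(q_t)$, and
\begin{equation}\label{eq:XX}
\E_tX_{t+1}^{\otimes2}=\mathsf A_t(z_t)+\mathsf B_t(z_t)\Delta_t+\tO(q_t^2\alpha_t),\qquad \mu\mathsf A_t=\Q_t\Se\Q_t^\top .
\end{equation}
Here $\mathsf A_t(z)$ is a symmetric matrix and $\mathsf B_t(z)$ is a linear map from $\rset^d$ to symmetric matrices. Both are deterministic functions of size $O(q_t^2)$.

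For functions $h_j(z)=O(q_j^2)$, put $\cT_th=\sum_{j=t}^{n-1}\bP^{j-t}h_j$. By \Aref{a:mix} and the monotonicity of $q$,
\begin{equation}\label{eq:T}
\bP\cT_{t+1}h-\cT_th=-h_t,\qquad \cT_th=\sum_{j=t}^{n-1}\mu h_j+O(q_t^2).
\end{equation}
In particular, $\cT_{t+1}h(z')-\cT_th(z)=O(q_t^2)$ for all $z,z'$.

\paragraph{Construction of $\Omega_t$.}
Let $\mathsf U_t=\sum_{j=t}^{n-1}(\mu\mathsf B_j)\Gamma_{t:j-1}$. By \eqref{eq:sums}, $\mathsf U_t=O(\min\{v_t,q_t^2/\alpha_t\})$. We have $\mathsf U_t=\mu\mathsf B_t+\mathsf U_{t+1}(I-\alpha_tG)$ and $\eta(x,z)=\varepsilon(z)+(J(z)+G)x+O(\|x\|^2)$. Therefore
\begin{equation}\label{eq:U}
\mathsf U_{t+1}\Delta_{t+1}-\mathsf U_t\Delta_t=-(\mu\mathsf B_t)\Delta_t+\alpha_t\mathsf U_{t+1}\big(\varepsilon(z_t)+(J(z_t)+G)\Delta_t\big)+\tO(q_t^2\alpha_t).
\end{equation}
Define
\begin{gather*}
\mathsf a_j=\mathsf A_j+\alpha_j\mathsf U_{j+1}\varepsilon,\qquad \mathsf b_j=\mathsf B_j-\mu\mathsf B_j+\alpha_j\mathsf U_{j+1}(J+G),\\
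\Omega_t=\cT_t\mathsf a(z_t)+\big(\mathsf U_t+\cT_t\mathsf b(z_t)\big)\Delta_t .
\end{gather*}
Both $\mathsf a_j$ and $\mathsf b_j$ are $O(q_j^2)$, with $\mu\mathsf a_j=\Q_j\Se\Q_j^\top$ and $\mu\mathsf b_j=0$. Hence $\cT_t\mathsf b=O(q_t^2)$. From \eqref{eq:T}, \eqref{eq:U} and $\Delta_{t+1}-\Delta_t=O(\alpha_t)$ we obtain
\begin{align}
\E_tY_{t+1}&=-\mathsf A_t(z_t)-\mathsf B_t(z_t)\Delta_t+\tO(q_t^2\alpha_t),\label{eq:EY}\\
Y_{t+1}&=\cT_{t+1}\mathsf a(z_{t+1})-\cT_t\mathsf a(z_t)+\alpha_t\mathsf U_{t+1}\varepsilon(z_t)+\tO(q_t^2\beta_t)=O(q_t^2),\label{eq:Y}\\
\Omega_t&=\sum_{j=t}^{n-1}\Q_j\Se\Q_j^\top+O(1)+\tO\big(\min\{v_t\beta_t,\beta_t^{-1}\}\big).\label{eq:Omega}
\end{align}
Equations \eqref{eq:XX} and \eqref{eq:EY} give (iii) with $e_t=\tO(\alpha_t)$. Since $\beta_t\le n^{-1/8}$, \eqref{eq:Omega} and Lemma~\ref{lem:Q}(a),(d) give the bounds on $\Omega_t$ in (ii), with a problem constant $L$.

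\paragraph{Construction of $K_t$.}
The leading terms in \eqref{eq:X} and \eqref{eq:Y} are deterministic functions of $(z_t,z_{t+1})$. Hence there are deterministic functions $\mathsf k_t=O(q_t^2)$ with
\[
\E_t\big[\tfrac16X_{t+1}^{\otimes3}+\tfrac12X_{t+1}\otimes Y_{t+1}\big]=\mathsf k_t(z_t)+\tO(q_t^2\beta_t).
\]
Put $K_t=\cT_t\mathsf k(z_t)$. By \eqref{eq:T}, the remaining parts of (i) and (ii) hold, and (iv) holds with $e_t'=\tO(n^{-1/8})$.

\paragraph{Verification of \eqref{eq:budget}.}
Comparison with an integral gives $\sum_tq_t^2/(1+v_t)\le\log(1+n)$. So the terms with $e_t'$ add up to $\tO(n^{-1/8})$. For $t\le n/2$ we have $v_t\ge n/4$. Using the Cauchy--Schwarz inequality for $t>n/2$, and then Lemma~\ref{lem:design},
\[
\sum_t\frac{q_t^2\alpha_t}{\sqrt{1+v_t}}\lesssim n^{-1/2}\sum_t\alpha_t+\Big(\ell\sum_{t>n/2}\alpha_t^2\Big)^{1/2}=\tO(n^{-1/16}).
\]
Thus \eqref{eq:budget} holds.

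\paragraph{Conclusion.}
On $\{\nu>m\}$, apply Lemma~\ref{lem:lindeberg} conditionally on $\cF_m$. We have $v_m\ge n/2$. By \eqref{eq:Omega}, $\beta_m^{-1}=n^{1/8}$ and Lemma~\ref{lem:Q}(c),
\[
\Omega_m+NI=n\Si+O(\sqrt n).
\]
By \eqref{eq:comparison}, the conditional law of $M_n$ is therefore within $Cn^{-1/2}+C\,\Pb(\nu<n\mid\cF_m)$ of $\cN(0,n\Si)$ in convex distance. On $\{\nu\le m\}$ the same bound is trivial. Taking expectations and using Proposition~\ref{prop:last} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All constants in this section are absolute, and $\lambda=1$. We write $\Phi$ for the standard normal distribution function.

\subsection{Arbitrary estimators}
The problem $\mathcal M_p$ has states $\{0,1\}$, one action, $\mathrm P(1\mid s,a)=p$, $r(s,a)=s$, $\phi\equiv1$ and $\gamma=1/2$. The assumptions hold with $t_{\mathrm{mix}}=2$ and $\kappa=3/4$. We have $\theta^\star=2p$ and $\Si=4p(1-p)$. The data are $N=n+1$ independent Bernoulli$(p)$ variables.

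Let $K$ be their sum, and let $U$ be independent and uniform on $(-1/2,1/2)$. Uniformly in $u\in\rset$ and $p\in[1/4,1/3]$,
\begin{equation}\label{eq:uspensky}
\Pb_p\big(K+U\le Np+u\sqrt{Np(1-p)}\big)=\Phi(u)+\frac{(1-2p)(1-u^2)\Phi'(u)}{6\sqrt{Np(1-p)}}+O(1/N).
\end{equation}
At half-integer thresholds this is the classical continuity-corrected expansion of the binomial law \cite[Chapter~VII]{uspensky}. Between these points the left side is linear, and linear interpolation of the explicit terms on the right costs $O(1/N)$.

Take $p_0=1/4$ and $p_1=p_0+\sqrt{p_0(1-p_0)/N}$. Let $\mathsf d$ be the larger of $\mathsf d_n(\tilde\theta,\mathcal M_{p_0})$ and $\mathsf d_n(\tilde\theta,\mathcal M_{p_1})$. Consider the events $\mathcal E=\{\tilde\theta>2p_1\}$ and $\mathcal E^*=\{K+U>Np_1\}$. By the definition of $\mathsf d$, and by \eqref{eq:uspensky} at $u=1$ and $u=0$, for large $n$
\begin{align*}
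\Pb_{p_0}(\mathcal E)&\le1-\Phi(1)+\mathsf d+O(1/n),&\Pb_{p_1}(\mathcal E)&\ge\tfrac12-\mathsf d,\\
\Pb_{p_0}(\mathcal E^*)&=1-\Phi(1)+O(1/n),&\Pb_{p_1}(\mathcal E^*)&\le\tfrac12-cn^{-1/2}.
\end{align*}
The event $\mathcal E^*$ is a randomized likelihood ratio test. Its threshold $\tau$ is the likelihood ratio at an integer nearest to $Np_1$. Thus $\log\tau=N\,\mathrm{KL}(p_1\|p_0)+O(n^{-1/2})=O(1)$, where $\mathrm{KL}$ is the divergence between Bernoulli laws. The Neyman--Pearson lemma gives
\[
\Pb_{p_1}(\mathcal E)-\tau\Pb_{p_0}(\mathcal E)\le\Pb_{p_1}(\mathcal E^*)-\tau\Pb_{p_0}(\mathcal E^*).
\]
Hence $(1+\tau)\mathsf d\ge cn^{-1/2}-O(1/n)$, which proves (a).\qed

\subsection{Nonnegative weights}
\paragraph{The problems.}
Take one state and three actions, with features $(1,1,0)$, rewards $(0,1,0)$ and behavior probabilities $(\frac12,\frac12,0)$. Let $\gamma=1/4$ in $\mathcal M$ and $\gamma=1/2$ in $\mathcal M'$. The assumptions hold with $t_{\mathrm{mix}}=1$, $\kappa=3/4$ and $\Se=1/4$. With $V(\theta)=\log(1+2e^\theta)$ and independent symmetric signs $\epsilon_t$, the recursion is
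\[
\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t\big(\tfrac12+\tfrac12\epsilon_t+\gamma V(\theta_t)\big).
\]
It preserves $[0,4]$. The root $\theta^\star=\frac12+\gamma V(\theta^\star)$ lies in $(0,3)$ and increases with $\gamma$. So $\Delta_0\ge1$, and the two problems have different values of $G=1-\gamma V'(\theta^\star)\in(\frac12,1)$. Since $V''$ is bounded below by a positive constant on $[0,4]$,
\[
\Delta_{t+1}=(1-\alpha_tG)\Delta_t+\alpha_t\big(\tfrac12\epsilon_t+\rho_t\big),\qquad \rho_t\ge c\Delta_t^2 .
\]

Put $u_j=\sum_{t=j+1}^nw_t\Gamma_{j+1:t-1}\ge0$ for $-1\le j\le n$, and $x_j=G\alpha_ju_j\ge0$ for $0\le j<n$. With $w_0=x_n=0$,
\begin{equation}\label{eq:u}
u_{j-1}-u_j=w_j-x_j\quad(0\le j\le n),\qquad u_{-1}=n-\sum_{j<n}x_j .
\end{equation}
The standardized error $T=2G\sqrt n(\tilde\theta-\theta^\star)$ equals $T_0+T_1$, where
\[
T_0=\frac1{\sqrt n}\sum_{j<n}x_j\epsilon_j,\qquad T_1=\frac2{\sqrt n}\Big(Gu_{-1}\Delta_0+\sum_{j<n}x_j\rho_j\Big)\ge0 .
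\]
Suppose that (b) fails. Then, along a sequence $n\to\infty$, there are step sizes and weights with $\dc(T,Z)\le\mathsf d$ in both problems, where $n^{-1/2}\le\mathsf d=o(n^{-1/3})$.

\paragraph{Separating the two terms.}
Since $T_0$ is symmetric and $T\ge T_0$, for every $x$
\[
\Pb(T_0\le x<T)=\Pb(T>x)+\Pb(T_0\ge-x)-1\le\Pb(T>x)+\Pb(T\ge-x)-1\le2\mathsf d .
\]
Thus $T_0$ is within $3\mathsf d$ of $Z$ in Kolmogorov distance. Integrating over $x\in[-R,R+1]$ also gives
\begin{equation}\label{eq:T1}
\E\big[\min(T_1,1)\mathbf 1\{|T_0|\le R\}\big]\le2(2R+1)\mathsf d .
\end{equation}
With $R=1$ and $T_1\ge u_{-1}/\sqrt n$, this yields $u_{-1}\lesssim\mathsf d\sqrt n$.

\paragraph{The coefficients are close to one.}
Let $\mathsf v=n^{-1}\sum_{j<n}(x_j-1)^2$ and $a=\max_jx_j/\sqrt n$. Then $a^2\le2\mathsf v+2/n$, and by \eqref{eq:u} the variance of $T_0$ is $\sigma^2=1+\mathsf v-2u_{-1}/n$. The characteristic function of $T_0$ vanishes at $\pi/(2a)$ and converges locally uniformly to that of $Z$. Hence $a\to0$.

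The function $e^{-x^2/2}$ has total variation $2$, and $|\cos x|\le e^{-x^2/2}$ for $|x|\le\pi/2$. Therefore
\[
2^{-1/2}-6\mathsf d\le\E e^{-T_0^2/2}=\E\prod_j\cos(Zx_j/\sqrt n)\le(1+\sigma^2)^{-1/2}+\Pb\big(|Z|>\tfrac\pi{2a}\big).
\]
The last probability is at most $a^4$, so $\sigma^2-1\lesssim\mathsf d+a^4$. It follows that $\mathsf v\lesssim\mathsf d+a^2(\mathsf v+1/n)$. As $a\to0$, we get $\mathsf v\lesssim\mathsf d$ in both problems.

\paragraph{Most step sizes are large.}
Use primes for the quantities of $\mathcal M'$. The weights cancel when we subtract the two versions of \eqref{eq:u}. Hence
\[
|u_j-u_j'|\le\sum_t|x_t-x_t'|\lesssim n\sqrt{\mathsf d},\qquad\text{while}\qquad \alpha_j(u_j-u_j')=x_j/G-x'_j/G' .
\]
Call $j$ good if $x_j\ge1/2$ and $|x_j/G-x_j'/G'|\ge\frac12|1/G-1/G'|$. Since $\mathsf v,\mathsf v'\to0$, all but $o(n)$ indices are good. Every good $j$ has $\alpha_j\ge1/L$, where $L=\lceil Cn\sqrt{\mathsf d}\rceil=o(n)$.

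Let $\mathcal J$ consist of the good $j\ge L$ for which at least half of the $L$ preceding indices are good. Each bad index belongs to at most $L$ such windows, so $|\mathcal J|=n-o(n)$.

\paragraph{Large steps create bias.}
Fix $j\in\mathcal J$, and let $i_0$ be the largest index with $\sum_{i=i_0}^{j-1}\alpha_i\ge1/2$. Then $j-i_0\le L$, so $s^2:=\sum_{i=i_0}^{j-1}\alpha_i^2\ge1/(4L)$. The update map at time $l$ has derivative in $[1-\alpha_l,1]$, and $\sum_{l=i_0+1}^{j-1}\alpha_l<1/2$. So for $i_0\le i<j$, changing $\epsilon_i$ from $-1$ to $1$ increases $\Delta_j$ by an amount in $[\alpha_i/2,\alpha_i]$.

Condition on $(\epsilon_i)_{i<i_0}$. The increments of the Doob martingale of $\Delta_j$ have moduli in $[\alpha_i/4,\alpha_i/2]$. Hence $\Delta_j$ has conditional variance at least $s^2/16$ and conditional fourth central moment $\lesssim s^4$. Its conditional fourth moment is thus at most a constant times the square of its conditional second moment. The Paley--Zygmund inequality gives
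\[
\Pb\big(\Delta_j^2\ge1/(128L)\big)\ge c_1>0 .
\]

The number of $j\in\mathcal J$ with $\Delta_j^2\ge1/(128L)$ is at most $n$ and has mean at least $c_1n/2$. So it is at least $c_1n/4$ with probability at least $c_1/4$. On that event $T_1\gtrsim\sqrt n/L\gtrsim(n\mathsf d)^{-1/2}$. Choose a constant $R$ with $\Pb(|T_0|>R)\le c_1/8$ for large $n$. Then \eqref{eq:T1} gives $\min\{1,(n\mathsf d)^{-1/2}\}\lesssim\mathsf d$. Therefore $\mathsf d\gtrsim n^{-1/3}$, a contradiction.\qed

\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Properties of the step sizes and weights}
For a scalar sequence $u=(u_t)_{t=0}^n$, write $u_t^\circ=u_t/\alpha_t-u_{t-1}/\alpha_{t-1}$ for $t\ge1$. We set $u_0^\circ=\delta_0=0$.
\begin{lemma}\label{lem:design}
For $n\ge10^4$ we have $0<\varrho<8$ and $n_w\ge n/2$. Also $w_{t-1}=1$ whenever $\delta_t\ne0$, and
\begin{gather*}
\sum_t\alpha_t\lesssim n^{1/4},\qquad \sum_t\alpha_t^2\lesssim1,\qquad \sum_{t>n/2}\alpha_t^2\lesssim n^{-1/8},\qquad \sum_t(\alpha_{t-1}+\alpha_t)|\delta_t|\lesssim\ell,\\
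\bv w\lesssim1,\qquad \bv\alpha+\bv\delta+\bv{w^\circ}\lesssim\varsigma,\\
|n_w-n|+\sum_t(w_t-1)^2+\sum_t(w_t^\circ)^2\lesssim\sqrt n .
\end{gather*}
\end{lemma}
\begin{proof}
In the linear equation $\sum_tw_t\alpha_t=0$, the coefficient of $\varrho$ is $-mn^{-1/4}$. In the constant term, the indices $4m<t<n-k$ contribute at most $2\sum_{j\le n/2}j^{-3/4}\le8(n/2)^{1/4}<7n^{1/4}$. The two adjacent ramps contribute at most $mn^{-1/4}$. Hence $0<\varrho<8$ and $n-13m\le n_w\le n$. The bounds on $w$ follow, since $w_t\ne1$ for at most $4m+k$ indices.

Write $\alpha_t=h_t^{-3/4}$. The sequence $h_t$ is unimodal with increments at most one in modulus. It equals $n^{1/3}$ on $\lesssim m$ initial and $\lesssim k$ final indices. Its other values are integers, each taken at most twice. This gives the first two sums. It also gives $\sum_{t>n/2}\alpha_t^2\lesssim kn^{-1/2}+n^{-1/6}$ and $\bv\alpha\lesssim n^{-1/4}$.

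Next, $|\delta_t|\lesssim h_t^{-1/4}\le\varsigma$, and $\delta_t=0$ if $h_{t-1}=h_t=n^{1/3}$. In particular, $\delta_t\ne0$ implies $w_{t-1}=1$. Summing over the other indices gives $\sum_t(\alpha_{t-1}+\alpha_t)|\delta_t|\lesssim\ell$ and $\sum_t\delta_t^2\lesssim\sqrt n$.

Finally, $w_t^\circ=\delta_t$ for $4m<t\le n-k$, $|w_t^\circ|\lesssim n^{-1/4}$ for $t\le4m$, and $w_t^\circ=-n^{1/4}/k$ for $t>n-k$. This bounds $\sum_t(w_t^\circ)^2$. Both $\delta$ and $w^\circ$ consist of a bounded number of monotone pieces, so their variations are at most a constant times their maximal moduli.
\end{proof}

As $n$ is large, $\alpha_t\le\kappa/8$ and $|\delta_t|\le\kappa/32$. Thus $\|\Gamma_{i:j}\|\le\g{i}{j}$. Also $\alpha_l/\alpha_{l-1}=1-\alpha_l\delta_l\ge(1-\kappa\alpha_l/4)^{1/2}$, and therefore
\[
\alpha_j\g{j+1}{t}\le\alpha_t\,\g{j+1}{t}^{1/2}\le\alpha_t\prod_{l=j+1}^t(1-\kappa\alpha_l/8).
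\]
The first sum below telescopes directly, and the other two telescope after this bound:
\begin{equation}\label{eq:sums}
\sum_{j\le t}\alpha_j\g{j+1}{t}\le\frac4\kappa,\qquad \sum_{j\le t}\alpha_j^2\g{j+1}{t}\le\frac{8\alpha_t}\kappa,\qquad \alpha_j\sum_{t\ge j}\g{j+1}{t}\le\frac9\kappa .
\end{equation}

\subsection{Properties of the matrices $\Q_j$}
For a scalar sequence $u$, let $\Q_j[u]=\alpha_j\sum_{t=j+1}^nu_t\Gamma_{j+1:t-1}$, so that $\Q_j=\Q_j[w]$. Splitting off the first term of $\Q_{j-1}[u]$ gives, for $1\le j\le n$,
\begin{equation}\label{eq:id1}
G\Q_j[u]-u_jI=\Q_j[u]/\alpha_j-\Q_{j-1}[u]/\alpha_{j-1}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:dQ}
\Q_j[u]-\Q_{j-1}[u]=\alpha_j\big(G\Q_j[u]-u_jI\big)-\alpha_j\delta_j\Q_{j-1}[u].
\end{equation}
Writing $\alpha_tG\Gamma_{j+1:t-1}=\Gamma_{j+1:t-1}-\Gamma_{j+1:t}$ and summing by parts, we also get
\begin{equation}\label{eq:id2}
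G\Q_j[u]-u_jI=\Q_j[u^\circ]-\alpha_j\alpha_n^{-1}u_n\Gamma_{j+1:n}.
\end{equation}
Since $w_n=0$, it follows that $\R_j=\Q_j[w^\circ]$.

\begin{lemma}\label{lem:operator}
For every scalar sequence $u$,
\begin{gather*}
\Q_j[u]=O\big(\max_{t>j}|u_t|\big),\qquad \sum_j\|\Q_j[u]\|^2=O\Big(\sum_tu_t^2\Big),\\
\sum_j\alpha_j\|G\Q_j[u]-u_jI\|+\bv{\Q[u]}=O(\ell\bv u).
\end{gather*}
\end{lemma}
\begin{proof}
The first bound is immediate from \eqref{eq:sums}. By the Cauchy--Schwarz inequality,
\[
\|\Q_j[u]\|^2\le\frac9\kappa\,\alpha_j\sum_{t>j}\g{j+1}{t-1}u_t^2 ,
\]
and summing over $j$ gives the second. By \eqref{eq:id2} and \eqref{eq:sums},
\[
\sum_j\alpha_j\|G\Q_j[u]-u_jI\|\le\frac8\kappa\Big(\sum_t\alpha_{t-1}|u_t^\circ|+|u_n|\Big).
\]
Here $\alpha_{t-1}u_t^\circ=u_t-u_{t-1}+u_t\alpha_{t-1}\delta_t$, so the right side is $O(\ell\bv u)$ by Lemma~\ref{lem:design}. The bound on $\bv{\Q[u]}$ now follows from \eqref{eq:dQ}.
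\end{proof}

\begin{lemma}\label{lem:Q}
Let $q_j=\min\{1,(n-j)/k\}$ and $v_t=\sum_{j=t}^{n-1}q_j^2$.
\begin{enumerate}
\item[(a)] $\Q_j=O(q_j)$ for all $j$, and $\Q_j=O(\alpha_j/n)$ for $j\le m$.
\item[(b)] The sequences $\alpha_t$, $\R_t$ and $\delta_t\Q_{t-1}$ satisfy \eqref{eq:c}, and $\sum_{t=m}^{n-1}\alpha_t\Q_t=O(1)$.
\item[(c)] $\sum_{j=m}^{n-1}\Q_j\Se\Q_j^\top=n\Si+O(\sqrt n)$.
\item[(d)] $\sum_{j=t}^{n-1}\Q_j\Se\Q_j^\top\succeq(v_t/C-C)I$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first bound follows from Lemma~\ref{lem:operator}, as $\max_{t>j}|w_t|\le8q_j$. For $j\le m$, we use $w_t=0$ for $t\le2m$ to get
\[
\|\Q_j\|/\alpha_j\le8n\,\g{m+1}{2m}\le8ne^{-\kappa n^{1/4}/4}=O(1/n).
\]

(b) The claim for $\alpha_t$ is contained in Lemma~\ref{lem:design}. Lemma~\ref{lem:operator} with $u=w$ gives $\bv\Q+\sum_t\alpha_t\|\R_t\|=O(\ell)$. With $u=w^\circ$ it gives $\bv\R=O(\ell\varsigma)$. Since $\bv\cdot$ is submultiplicative, the first two conditions in \eqref{eq:c} hold for $\R_t$ and $\delta_t\Q_{t-1}$.

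For the third condition, let all sums run over $m<t\le n$. If $\delta_t\ne0$, then $\Q_{t-1}=G^{-1}(I+\R_{t-1})=G^{-1}+O(\varsigma)$. Further, $\alpha_t\delta_t=-\log(\alpha_t/\alpha_{t-1})+O(\alpha_t^2)$. The logarithms telescope to zero because $\alpha_m=\alpha_n$. Therefore
\[
\sum\alpha_t\delta_t\Q_{t-1}=G^{-1}\sum\alpha_t\delta_t+O(\ell\varsigma)=O(1).
\]
By \eqref{eq:dQ}, $\sum\alpha_t\R_t=-\Q_m+\sum\alpha_t\delta_t\Q_{t-1}=O(1)$. Finally, the constraint in \eqref{eq:weights} gives
\[
G\sum\alpha_t\Q_t=\Big(\sum\alpha_tw_t\Big)I+\sum\alpha_t\R_t=O(1).
\]
Adding the term $t=m$ and removing the zero term $t=n$ does not affect this bound.

(c) Put $\mathrm D_j=G\Q_j-I=\R_j+(w_j-1)I$. Since $\Q_j$ commutes with $G$,
\[
\Q_j\Se\Q_j^\top=(I+\mathrm D_j)\Si(I+\mathrm D_j)^\top .
\]
By \eqref{eq:id1} and $\R_n=0$, $\sum_{j=m}^{n-1}\R_j=-\Q_{m-1}/\alpha_{m-1}=O(1/n)$. Hence $\sum_{j=m}^{n-1}\mathrm D_j=O(\sqrt n)$. Lemmas~\ref{lem:design} and~\ref{lem:operator} give $\sum_j\|\mathrm D_j\|^2=O(\sqrt n)$. Expanding the product proves (c).

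(d) We have $\R_j=O(\varsigma)$ for all $j$, and $\R_j=O(n^{1/4}/k)$ for $j\ge n-k$. Also $w_j=q_j$ for $j\ge4m$. So there is a problem constant $C_2$ such that $\|\R_j\|\le q_j/2$ for $4m\le j\le n-C_2n^{1/4}$. For these $j$, the least singular value of $\Q_j=G^{-1}(q_jI+\R_j)$ is at least $q_j/4$, and so $\Q_j\Se\Q_j^\top\succeq q_j^2I/C$.

The indices $j>n-C_2n^{1/4}$ contribute at most $C_2^3n^{3/4}/k^2\le C_2^3$ to $v_t$. This proves (d) for $t\ge4m$. For $t<4m$, use the case $t=4m$ and $v_t\le4m+v_{4m}\le2v_{4m}$.
\end{proof}

\end{document}
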